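# A Short Proof of the Enhanced Fritz John Conditions for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas, Ozdaglar, and Tseng showed that a feasible convex program with closed cost and constraint functions has a Fritz John multiplier that specifies which constraints to relax, in what proportions, and at what rate the cost then improves. Their theorem allows a duality gap and does not require an optimal solution. We give a short proof of it by projecting onto a convex set of cost-constraint pairs from a point slightly below the optimal value. The same construction proves their dual conditions and their characterization of the minimum-norm dual optimal solution, when one exists. For these dual results we assume only convexity, feasibility, and a finite dual optimal value, which removes the closedness and domain assumptions of the original statements.

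## 1. INTRODUCTION

Let $X$ be a convex subset of $\Re^n$, and let $f,g_1,\ldots,g_r:X\to\Re$ be convex functions. Our subject is the problem

$$
\begin{aligned}
&\text{minimize}\quad f(x)\\
&\text{subject to}\quad x\in X,\quad g(x)=\big(g_1(x),\ldots,g_r(x)\big)'\le 0,
\end{aligned}\tag{P}
$$

together with its dual

$$
\begin{aligned}
&\text{maximize}\quad q(\mu)=\inf_{x\in X}\big\{f(x)+\mu'g(x)\big\}\\
&\text{subject to}\quad \mu\ge 0.
\end{aligned}\tag{D}
$$

Their optimal values are written $f^*$ and $q^*$. *We assume throughout that (P) is feasible*, so that $q^*\le f^*<\infty$. A *geometric multiplier* is a vector $\mu\ge0$ with $q(\mu)=f^*$. Norms are Euclidean, a prime indicates transposition, and $u^+$ is the vector with components $\max\{0,u_j\}$.

To handle $f^*$ and $q^*$ together, we call $(\mu_0^*,\mu^*)\in\Re\times\Re^r$ a *multiplier at level $v$* if:

(i) $\mu_0^*v=\inf_{x\in X}\big\{\mu_0^*f(x)+\mu^{*\prime}g(x)\big\}$.

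(ii) $(\mu_0^*,\mu^*)$ is nonnegative and nonzero.

With $v=f^*$, these are the convex form of the conditions of John [Joh48]. We call the multiplier *informative* if it also satisfies the following complementarity violation condition.

(CV) Either $\mu^*=0$, or some sequence $\{x^k\}\subset X$ of infeasible points has the properties

$$
f(x^k)\to v,\qquad g^+(x^k)\to0,\tag{1.1}
$$

$$
\frac{v-f(x^k)}{\|g^+(x^k)\|}\to
\begin{cases}\|\mu^*\|/\mu_0^*&\text{if }\mu_0^*>0,\\ \infty&\text{if }\mu_0^*=0,\end{cases}\tag{1.2}
$$

$$
\frac{g^+(x^k)}{\|g^+(x^k)\|}\to\frac{\mu^*}{\|\mu^*\|}.\tag{1.3}
$$

Bertsekas, Ozdaglar, and Tseng [BOT04] proved the following for closed $f,g_1,\ldots,g_r$, strengthening a preliminary version in [BNO03].

- There is an informative multiplier at level $f^*$ (their Prop. 4.1). Given an optimal solution $x^*$, one can also require $x^k\to x^*$ (their Prop. 2.1).
- If $q^*$ is finite, there is an informative multiplier at level $q^*$ (their Prop. 4.2).
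- If $q^*$ is finite and attained, exactly one dual optimal solution $\mu$ makes $(1,\mu)$ informative at level $q^*$, namely the one of minimum norm (their Prop. 3.2). Here closedness can be replaced by the assumption that the closures of $f,g_1,\ldots,g_r$ have the same effective domain (their Prop. 3.3).

The proofs in [BOT04] are the only earlier ones that we know at this strength. They use four saddle point constructions with a quadratic penalty. When no optimal solution exists, the penalty parameter is selected by an intermediate value argument, which requires proving that the saddle value, the minimizer, and its cost vary continuously with that parameter. The dual results also draw on the classical Fritz John theorem and, for Prop. 3.3, on an analysis of closures under partial minimization.

In this paper, we obtain all of the listed results from one construction: we fix a target cost slightly below $v$, minimize the norm of the combined excess in the cost and the constraints, and normalize the residual. For example, let $X=\Re$ and

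$$
f(x)=-x,\qquad g_1(x)=x,\qquad g_2(x)=2x.
$$

Then $f^*=0$, and the geometric multipliers are the vectors $\mu\ge0$ with $\mu_1+2\mu_2=1$. For the target cost $-\epsilon<0$, the residual $(\epsilon-x,\,x,\,2x)^+$ has least norm at $x=\epsilon/6$. There it is proportional to $(1,\,1/5,\,2/5)$, and $(1/5,2/5)$ is the geometric multiplier of minimum norm.

The general argument uses only the definition of convexity, the Schwarz inequality, and the Bolzano–Weierstrass theorem. We do not treat the separate results of [BOT04] on affine constraints and pseudonormality.

Section 2 develops the construction at an arbitrary level. Section 3 applies it at level $f^*$. Section 4 applies it at level $q^*$, where neither closedness nor the domain assumption is needed.

## 2. MULTIPLIERS OBTAINED BY PROJECTION

For a scalar $t$ and a nonempty set $Y\subset X$, let

$$
h_t(x)=\big(f(x)-t,\ g(x)\big)\in\Re^{1+r},\qquad d(Y,t)=\inf_{x\in Y}\|h_t^+(x)\|.
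$$

Residuals of this kind are well known. Morrison [Mor68] used a least squares residual with an underestimated cost as a computational method. Clarke [Cla76] combined a max-type version with Ekeland's variational principle to derive a multiplier rule, and the Euclidean version is standard in optimal control (see Li and Yong [LiY95]).

The closest use that we know is by Liu, Lü, Zhang, and Zhang [LLZ21, Theorem 2.1]. They apply Ekeland's principle to the Euclidean residual and obtain enhanced conditions of the type developed by Hestenes [Hes75] and by Bertsekas and Ozdaglar [BeO02]. Their theorem assumes continuous data and an optimal solution, and it does not give the rate (1.2). What we add is the observation that, for convex problems, this residual yields the exact rate and dispenses with the optimal solution.

The first lemma is a nearest-point version of the classical supporting hyperplane argument.

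**Lemma 2.1:** Let $Y$ be a convex subset of $X$ that contains a feasible point, and let $t$ be a scalar with $d=d(Y,t)>0$. Then there exist a unit vector $(\mu_0,\mu)\ge0$ with $\mu_0>0$, and a sequence $\{z^i\}\subset Y$, such that

$$
d\le\mu_0\big(f(x)-t\big)+\mu'g(x),\qquad\forall\ x\in Y,\tag{2.1}
$$

$$
f(z^i)\to t+d\mu_0,\qquad g^+(z^i)\to d\mu.\tag{2.2}
$$

**Proof:** Choose $z^i\in Y$ with $\|h_t^+(z^i)\|\to d$. After passing to a subsequence, $h_t^+(z^i)$ converges to a vector $p=d\,(\mu_0,\mu)$, where $(\mu_0,\mu)$ is a nonnegative unit vector. The set

$$
M=\big\{w\in\Re^{1+r}\mid w\ge h_t(x)\text{ for some }x\in Y\big\}
$$

is convex, because $Y$ and the components of $h_t$ are convex. It contains each $h_t^+(z^i)$. All its elements have norm at least $d$, since $w\ge h_t(x)$ implies $\|w\|\ge\|h_t^+(x)\|$. Thus $p$ is a point of minimum norm in the closure of $M$.

For $w\in M$, expanding $\|p+\alpha(w-p)\|^2\ge\|p\|^2$, dividing by $\alpha\in(0,1]$, and letting $\alpha\downarrow0$ gives $p'w\ge d^2$. With $w=h_t(x)$, this is Eq. (2.1).

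At a feasible point of $Y$ we have $\mu'g(x)\le0$, so Eq. (2.1) forces $\mu_0>0$. Hence $(f(z^i)-t)^+$ has the positive limit $d\mu_0$, and equals $f(z^i)-t$ for large $i$. This proves Eq. (2.2). **Q.E.D.**

We now let the target $t$ rise to $v$. The next lemma is the core of the paper.

**Lemma 2.2:** Let $v\in\Re$. For each $k=1,2,\ldots$, let $X^k$ be a convex subset of $X$ that contains a feasible point, and let $y^k\in X^k$. Assume that:

(1) $\|h_v^+(y^k)\|\le k^{-4}$ for all $k$.

(2) $d(X^k,\,v-k^{-3})>0$ for all $k$.

(3) For each $x\in X$, the point $y^k+k^{-2}(x-y^k)$ lies in $X^k$ for all large $k$.

Then there exists an informative multiplier $(\mu_0^*,\mu^*)$ at level $v$. If $\mu^*\ne0$, the sequence in (CV) can be chosen with $x^k\in X^k$, where $k$ ranges over an infinite set of indices.

**Proof:** Let $d_k=d(X^k,v-k^{-3})$, and let $(\mu_0^k,\mu^k)$ be the unit vector given by Lemma 2.1 for $Y=X^k$ and $t=v-k^{-3}$. We restrict $k$ to a subsequence along which these vectors converge to a unit vector $(\mu_0^*,\mu^*)\ge0$. This vector satisfies (ii). Define the convex functions

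$$
\ell_k(x)=\mu_0^k\big(f(x)-v\big)+\mu^{k\prime}g(x),\qquad
\ell(x)=\mu_0^*\big(f(x)-v\big)+\mu^{*\prime}g(x).
$$

By assumption (1) and the Schwarz inequality, both $\ell_k(y^k)$ and $\ell(y^k)$ are at most $k^{-4}$. Equation (2.1) reads

$$
0<d_k\le\ell_k(x)+\mu_0^kk^{-3},\qquad\forall\ x\in X^k.\tag{2.3}
$$

We will evaluate this inequality at two points, one for (i) and one for (CV).

First, fix $x\in X$ and use the point in assumption (3). By convexity of $\ell_k$, for all large $k$,

$$
0<(1-k^{-2})\,\ell_k(y^k)+k^{-2}\ell_k(x)+k^{-3}\le k^{-4}+k^{-2}\ell_k(x)+k^{-3}.
$$

Multiplying by $k^2$ and taking the limit gives $\ell(x)\ge0$. Since $\ell(y^k)\le k^{-4}$, we conclude that $\inf_{x\in X}\ell(x)=0$, which is (i).

Second, use the point $y^k$ in Eq. (2.3). This gives

$$
k^3d_k\le\mu_0^k+\frac1k,\tag{2.4}
$$

and in particular $d_k\to0$. To prove (CV), we may assume that $\mu^*\ne0$ and, after discarding finitely many indices, that $\mu^k\ne0$. The two limits in Eq. (2.2) are

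$$
c_k=v-k^{-3}+d_k\mu_0^k,\qquad u^k=d_k\mu^k\ne0.
$$

They satisfy $c_k\to v$, $u^k\to0$, and $u^k/\|u^k\|\to\mu^*/\|\mu^*\|$. Furthermore, by Eq. (2.4),

$$
\frac{v-c_k}{\|u^k\|}
=\frac1{\|\mu^k\|}\left(\frac1{k^3d_k}-\mu_0^k\right)
\ge\frac1{\|\mu^k\|}\left(\frac1{\mu_0^k+1/k}-\mu_0^k\right).\tag{2.5}
$$

If $\mu_0^*=0$, the right-hand side tends to $\infty$. If $\mu_0^*>0$, it tends to

$$
\frac{1-(\mu_0^*)^2}{\mu_0^*\|\mu^*\|}=\frac{\|\mu^*\|}{\mu_0^*}.
$$

The mapping $(c,u)\mapsto\big(c,\ u,\ (v-c)/\|u\|,\ u/\|u\|\big)$ is continuous where $u\ne0$. By Eq. (2.2), we can therefore choose $x^k\in X^k$ with $g^+(x^k)\ne0$ so that the values of this mapping at $\big(f(x^k),g^+(x^k)\big)$ and at $(c_k,u^k)$ are within $1/k$ of each other. These points satisfy Eqs. (1.1) and (1.3), and the lower limit of the ratio in Eq. (1.2) is at least the required value.

This finishes the proof if $\mu_0^*=0$. If $\mu_0^*>0$, the matching upper bound follows from $\ell(x^k)\ge0$, which gives

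$$
\mu_0^*\big(v-f(x^k)\big)\le\mu^{*\prime}g(x^k)\le\|\mu^*\|\,\|g^+(x^k)\|.
$$

**Q.E.D.**

The minimum-norm property follows from (CV) and the inequality

$$
q(\mu)\le f(x)+\mu'g(x)\le f(x)+\|\mu\|\,\|g^+(x)\|,\qquad\forall\ x\in X,\ \mu\ge0.\tag{2.6}
$$

This step is the same as in [BOT04] (see Lemma 2.1 there), and we include it to keep the paper self-contained.

**Lemma 2.3:** Let $q^*$ be finite, and let $(\mu_0^*,\mu^*)$ be an informative multiplier at level $q^*$. Then $\mu_0^*>0$ if and only if (D) has an optimal solution. In that case, $\mu^*/\mu_0^*$ is the unique dual optimal solution of minimum norm.

**Proof:** If $\mu_0^*>0$, condition (i) says that $\mu^*/\mu_0^*$ is dual optimal. Conversely, let $\mu$ be any dual optimal solution. We claim that

$$
\mu_0^*>0,\qquad \|\mu^*\|/\mu_0^*\le\|\mu\|.
$$

If $\mu^*=0$, this follows from (ii). Otherwise it follows from Eq. (1.2), because Eq. (2.6) bounds the ratio there by $\|\mu\|$. Thus $\mu^*/\mu_0^*$ has minimum norm. Uniqueness holds because $q$ is concave, so that the dual optimal solutions form a convex set. **Q.E.D.**

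## 3. ENHANCED CONDITIONS WITH OR WITHOUT AN OPTIMAL SOLUTION

At level $f^*$, we take for $X^k$ the part of $X$ in a ball around a nearly optimal point. The following assumption is used only to verify assumption (2) of Lemma 2.2.

**Assumption 3.1: (Closedness)** Each of $f,g_1,\ldots,g_r$ has an epigraph that is closed in $\Re^{n+1}$.

**Proposition 3.1: (Enhanced Fritz John Conditions)** Let the convex problem (P) be feasible, and let Assumption 3.1 hold.

(a) There exists an informative multiplier at level $f^*$.

(b) Given any optimal solution $x^*$, the multiplier and the sequence in (CV) can be chosen so that $x^k\to x^*$.

(c) If $(\mu_0^*,\mu^*)$ is informative at level $f^*$ and $\mu_0^*>0$, then $\mu^*/\mu_0^*$ is the geometric multiplier of minimum norm.

**Proof:** If $f^*=-\infty$, the pair $(1,0)$ is an informative multiplier, there is no optimal solution, and Eq. (1.2) rules out $\mu^*\ne0$. All three parts then hold, so we assume that $f^*$ is finite.

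(a) Choose a feasible $y^k$ with $f(y^k)\le f^*+k^{-4}$, and let

$$
X^k=\left\{x\in X\ \Big|\ \|x-y^k\|\le\frac{1+\|y^k\|}{k}\right\}.\tag{3.1}
$$

We check the assumptions of Lemma 2.2 with $v=f^*$. Assumption (1) holds by the choice of $y^k$. Assumption (3) holds because $\|x-y^k\|\le k(1+\|y^k\|)$ whenever $k\ge\|x\|$.

Suppose that assumption (2) fails for some $k$, and let $t=f^*-k^{-3}$. Since $X^k$ is bounded, it contains a sequence $\{z^i\}$ that converges to some $z\in\Re^n$ and satisfies $h_t^+(z^i)\to0$. Then

$$
\big(z^i,\max\{f(z^i),t\}\big)\to(z,t),\qquad \big(z^i,g_j^+(z^i)\big)\to(z,0).
$$

These sequences lie in the epigraphs of $f$ and $g_j$, respectively. By closedness, $z\in X$, $g(z)\le0$, and $f(z)\le t<f^*$, a contradiction. Hence Lemma 2.2 applies.

(b) Take $y^k=x^*$ in part (a). Then $x^k\in X^k$ gives $\|x^k-x^*\|\le(1+\|x^*\|)/k$.

(c) Condition (i) gives $q(\mu^*/\mu_0^*)=f^*$. Hence $q^*=f^*$, the geometric multipliers are the dual optimal solutions, and Lemma 2.3 applies. **Q.E.D.**

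Proposition 3.1 comprises Props. 2.1 and 4.1 of [BOT04]. To see why no intermediate value argument was needed, note that a quadratic penalty on the constraints rewards every decrease in the cost. When there is a duality gap, the costs of the penalized minimizers over expanding sets may therefore approach $q^*$ instead of $f^*$, unless the penalty parameter is chosen carefully. The residual $h_t^+$ gives no reward for a cost below $t$. Accordingly, the limiting cost in Eq. (2.2) always lies between $t$ and $t+d$.

**Lower Semicontinuity Relative to $X$**

In [BOT04], closedness is defined through epigraphs, as above, but is also described as lower semicontinuity on $X$. The second property is weaker when $X$ is not closed, as the zero function on $(0,1)$ shows. Proposition 3.1 holds under this weaker property too, with one change in the choice of $X^k$.

Choose $a^1,a^2,\ldots\in X$ so that the pairs $\big(f(a^i),g(a^i)\big)$ are dense in $\{(f(x),g(x))\mid x\in X\}$. In Lemma 2.2, assumption (3) serves only to prove $\ell(x)\ge0$. Since $\ell(x)$ is a continuous function of $\big(f(x),g(x)\big)$, it suffices to have (3) for the points $x=a^i$.

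Now replace the set (3.1) by the convex hull of $y^k$ and the points

$$
y^k+k^{-2}(a^i-y^k),\qquad i\le k,\quad\|a^i\|\le k.
$$

This is a compact convex subset of the set (3.1), and assumption (3) holds for each $a^i$. For $t<f^*$, the function $\|h_t^+\|$ is positive and lower semicontinuous on this compact set, so its infimum is positive. This gives assumption (2), and the rest of the proof is unchanged.

## 4. ENHANCED DUAL CONDITIONS WITHOUT CLOSEDNESS

At level $q^*$, no localization is required, and we can take $X^k=X$. We need only the fact that $q^*$ is the smallest zero of $d(X,\cdot)$. This is a form of the classical description of the dual optimal value by vanishing constraint perturbations; see Rockafellar [Roc70, Section 30] and, for a formulation close to ours, Estrin and Friedlander [EsF20]. We derive it directly in the proof.

**Proposition 4.1: (Enhanced Dual Fritz John Conditions)** Let the convex problem (P) be feasible, and let $q^*>-\infty$.

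(a) There exists an informative multiplier $(\mu_0^*,\mu^*)$ at level $q^*$. For any such multiplier with $\mu_0^*>0$, the vector $\mu^*/\mu_0^*$ is the dual optimal solution of minimum norm.

(b) If $\mu$ is a dual optimal solution, then $(1,\mu)$ is informative at level $q^*$ if and only if $\mu$ has minimum norm among the dual optimal solutions.

**Proof:** (a) We apply Lemma 2.2 with $v=q^*$ and $X^k=X$. Assumption (3) holds by convexity of $X$.

For any $t<q^*$, choose $\mu\ge0$ with $q(\mu)>t$. By Eq. (2.6),

$$
0<q(\mu)-t\le\big(1+\|\mu\|\big)\|h_t^+(x)\|,\qquad\forall\ x\in X.
$$

Thus $d(X,t)>0$, which gives assumption (2).

If $d=d(X,q^*)$ were positive, Lemma 2.1 would provide $\mu_0>0$ and $\mu\ge0$ with

$$
q(\mu/\mu_0)\ge q^*+d/\mu_0>q^*,
$$

which is impossible. Hence $d(X,q^*)=0$, and there exist points $y^k\in X$ satisfying assumption (1). Lemma 2.2 now gives the multiplier, and Lemma 2.3 gives the minimum-norm property.

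(b) If $(1,\mu)$ is informative, then $\mu$ has minimum norm by Lemma 2.3. Conversely, let $\mu$ have minimum norm. By Lemma 2.3, the multiplier of part (a) satisfies $\mu_0^*>0$ and $\mu^*/\mu_0^*=\mu$. Conditions (i), (ii), and (CV) are preserved under positive scaling, so $(1,\mu)$ is informative. **Q.E.D.**

Part (a) is Prop. 4.2 of [BOT04] without its closedness assumption. Part (b) contains Props. 3.2 and 3.3 of [BOT04], without their respective closedness and domain assumptions.
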